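# The minimax signal exponent for structure identification in sparse high-dimensional geographically weighted quantile regression under spatial mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the spatially varying, non-zero constant and zero coefficients of a geographically weighted quantile regression model can be identified from $n$ dependent observations on $p\gg n$ explanatory variables. The coefficients are twice differentiable, boundedly many are non-zero, and the design and error densities satisfy regularity conditions. The absolute regularity coefficient between two sets with $k$ sites in all, $y$ grid spacings apart, is assumed to be $O(k^qy^{-\gamma})$, where $\gamma\ge4$ or $q\ge3$. For $n^\gamma\le p\le\exp(n^{o(1)})$, we prove that the smallest signal permitting uniformly consistent identification is $n^{-r+o(1)}$, where
$$r=\min\Big\{\frac{\gamma}{4q},\ \frac15+\frac{\gamma}{10q},\ \frac25\Big\}.$$
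A voting method that uses $\gamma$ and $q$ attains this exponent without moment conditions on the errors. For fixed $p$ and $\gamma\ge4$, the exponent is $2/5$ for every $q$. Thus, when $4\le\gamma<2q$, dimension and dependence together cost a power of $n$, although neither does alone.

**Keywords:** Geographically weighted quantile regression; Structure identification; Variable selection; Mixing random field; Minimax separation rate

## 1. Introduction

Geographically weighted regression (Brunsdon et al., 1996) describes a relationship that changes over a region through the model
$$Y_i=\sum_{j=1}^p\beta_j(u_i,v_i)X_{ij}+e_i,\qquad i=1,\dots,n,\tag{1}$$
where $(u_i,v_i)$ is the location of the $i$th observation. When the conditional $\tau$th quantile of $e_i$ is zero, (1) is the geographically weighted quantile regression (GWQR) model of Chen et al. (2012). Its interpretation depends on knowing which coefficients vary, which are constant and which vanish.

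Wang et al. (2018) proposed the GWQlasso for this purpose. Their main theorem states its selection consistency for fixed $p$ and fixed coefficient functions, with no provision for spatial dependence. Hou et al. (2025) separated constant from varying effects by graph-based penalties, also for fixed $p$. For independent observations, Honda et al. (2019) obtained consistent structure identification in sparse ultra-high-dimensional quantile models, and Klopp and Pensky (2015) found minimax estimation rates in mean regression. For mixing random fields, Hallin et al. (2009) and Lu et al. (2014) studied quantile estimation in fixed dimension.

The signal needed for selection is well understood under independent Gaussian noise. A twice differentiable function of two variables is detectable at $L_2$ distance $n^{-2/5}$ (Ingster, 1993). Searching among $p$ candidates costs only powers of $\log p$ (Ingster and Lepski, 2003; Comminges and Dalalyan, 2012; Butucea and Stepanova, 2017). Under dependence, Marteau and Sapatinas (2017) considered the detection of a single signal, and Deb and Mukherjee (2024) derived maximal inequalities and estimation rates for mixing sequences.

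However, these results do not determine the signal needed when the data are both high-dimensional and spatially dependent. We determine its exponent under a mixing bound of the product form customary in spatial statistics. The answer depends on how fast the bound grows with the sizes of the two sets, a feature that does not affect the exponent for fixed $p$ and $\gamma\ge4$. The upper bound is attained by a new method, GWQvote, which counts local rejections at several spatial scales. Its analysis rests on a bound for the number of rare local events that is uniform over exponentially many models, although the mixing rate is only polynomial.

Section 2 describes the model and the local fits. Section 3 introduces GWQvote and states its properties, and Section 4 gives the algorithm. Section 5 discusses the remaining questions. All proofs are in Appendix A.

## 2. Geographically weighted quantile regression model

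### 2.1. Model and notations

The sites $s_i=(u_i,v_i)$ are fixed points of a region $\mathcal S\subset\mathbb R^2$ of diameter at most one. We observe $O_i=(\mathbf X_i,Y_i)$ from (1), where $p$ may depend on $n$. Let $\mathcal A_V$, $\mathcal A_C$ and $\mathcal A_Z$ index the coefficients that are non-constant, non-zero constant and zero on $\mathcal S$. Put $\mathcal A=\mathcal A_V\cup\mathcal A_C$.

For $B\subset\mathcal S$, let $\nu(B)$ be the proportion of sites in $B$. Let $\langle f,g\rangle_B$ be the average of $fg$ over these sites, with norm $\|\cdot\|_B$. The signal strength is
$$\beta_{\min}=\min\Big\{\min_{j\in\mathcal A_V}\inf_{a\in\mathbb R}\|\beta_j-a\|_{\mathcal S},\ \min_{j\in\mathcal A_C}|\beta_j|\Big\},$$
with $\min\emptyset=\infty$. For disjoint sets $I,I'$ of sites, the absolute regularity coefficient $\operatorname{mix}(I,I')$ is the total variation distance between the law of $(O_I,O_{I'})$ and the product of its two marginals.

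### 2.2. Local-linear GWQR

For dyadic $h=1,\frac12,\frac14,\dots$, let $\mathcal P_h$ be a partition of $\mathcal S$ into *cells*, each containing a disc of radius $h/M_0$; see (C1) below. In the disc of a cell $Q$, with centre $s_Q$, fix two discs $W_{Q,1},W_{Q,2}$ of radius $h/(4M_0)$ at distance $h/(2M_0)$ from each other. We call them *windows*.

Let $\rho_\tau(z)=z\{\tau-1(z<0)\}$, and let $K$ be a smooth symmetric density supported on $[-1,1]$. As in Fernandes et al. (2021), we use the convex loss $\rho_{\tau,h}=\rho_\tau*K_h$, where $K_h=K(\cdot/h)/h$. For $J\subset\{1,\dots,p\}$ and $s_i\in Q$, put
$$\mathbf Z_i=\mathbf X_{iJ}\otimes\big(1,(s_i-s_Q)^T/h\big)^T,\qquad w_i=\exp(-\|\mathbf X_{iJ}\|).$$
The fit $\hat b$ in a window $W$ is the minimizer of least norm of
$$\hat{\mathcal L}(b)=\frac1{n\nu(W)}\sum_{s_i\in W}w_i\{\rho_{\tau,h}(Y_i-\mathbf Z_i^Tb)-\rho_{\tau,h}(Y_i)\}.\tag{2}$$
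It gives an affine estimate of each $\beta_j$, $j\in J$, on all of $Q$. Using the $l$th window of every cell yields a piecewise affine function $\hat\beta^{(l)}_{j,J,h}$ on $\mathcal S$, for $l=1,2$.

## 3. The GWQvote method

### 3.1. Identification by local votes

The method uses a bound $d$ on $|\mathcal A|$, an exponent $r\in(0,2/5]$ and a margin $\varepsilon\in(0,r)$. Put
$$\delta=n^{-r},\qquad\mathcal H=\{h\text{ dyadic}:\delta^{1/2}\le h\le\delta^{1/3}\},\qquad t_h=h^4\log n.$$
For $h\in\mathcal H$, let $H(h)$ be the smallest dyadic number not below $\max\{h,(n\delta h^3)^{-1}\}$. This maximum is at most one because $n\delta^{5/2}\ge1$. The members of $\mathcal P_{H(h)}$ are the *blocks* of level $h$. A block is a single cell of $\mathcal P_h$ when $n\delta h^4\ge1$, and otherwise a union of such cells.

To examine the hypothesis $\beta_j\equiv a$ in the submodel $J$, each block $B$ of level $h$ computes
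$$T_{h,B}(J,j,a)=\big\langle\hat\beta^{(1)}_{j,J,h}-a,\ \hat\beta^{(2)}_{j,J,h}-a\big\rangle_B.$$
Estimating a squared norm from separate parts of the sample is a classical device (Bickel and Ritov, 1988). The block votes against the hypothesis if $T_{h,B}>t_h$. The votes are combined into
$$\mathcal T(J,j,a)=\max_{h\in\mathcal H}\ t_h\sum_{B\in\mathcal P_{H(h)}}\nu(B)\,1\{T_{h,B}(J,j,a)>t_h\}.\tag{3}$$
We *accept* $(J,j,a)$ if $\mathcal T(J,j,a)\le n^{\varepsilon/3}\delta^2$.

Call a set $A$ with $|A|\le d$ *adequate* if $(J,j,0)$ is accepted for every $J\supset A$ with $|J|\le2d$ and every $j\in J\setminus A$. Let $\hat{\mathcal A}$ be an adequate set of least size, or the empty set if none exists. Define
$$\begin{aligned}
\hat{\mathcal A}_C&=\{j\in\hat{\mathcal A}:(\hat{\mathcal A},j,a)\text{ is accepted for some }a\in\mathbb R\},\\
\hat{\mathcal A}_V&=\hat{\mathcal A}\setminus\hat{\mathcal A}_C,\qquad\hat{\mathcal A}_Z=\{1,\dots,p\}\setminus\hat{\mathcal A}.
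\end{aligned}\tag{4}$$

### 3.2. Theoretical properties

Fix $\tau\in(0,1)$, an integer $d\ge1$, constants $M_0,M\ge1$ and exponents $\gamma,q>0$. We use the following conditions.

**(C1)** $\mathcal P_1=\{\mathcal S\}$, and $\mathcal P_{h/2}$ refines $\mathcal P_h$. Every cell of $\mathcal P_h$ has diameter at most $M_0h$ and contains a disc of radius $h/M_0$.

**(C2)** A disc of radius $x\ge n^{-1/2}\log n$ contains at most $M_0nx^2$ sites. If it lies in $\mathcal S$, it contains at least $nx^2/M_0$ sites.

**(C3)** $|\mathcal A|\le d$. Each $\beta_j$ extends to a $C^2$ function on $\mathbb R^2$ whose second partial derivatives are bounded by $M$.

**(C4)** For all $i$ and $|J|\le2d$, the smallest eigenvalue of $E[\mathbf X_{iJ}\mathbf X_{iJ}^T1(\|\mathbf X_{iJ}\|\le M)]$ is at least $1/M$.

**(C5)** $P(e_i\le0\mid\mathbf X_i)=\tau$. The density of $e_i$ given $\mathbf X_i$ is bounded by $M$, is $M$-Lipschitz, and is at least $1/M$ at zero. For $i\ne i'$, the density of $(e_i,e_{i'})$ given $(\mathbf X_i,\mathbf X_{i'})$ is bounded by $M$.

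**(C6)** For all disjoint sets $I,I'$ of sites,
$$\operatorname{mix}(I,I')\le M(|I|+|I'|)^q\{1+\sqrt n\operatorname{dist}(I,I')\}^{-\gamma}.$$

**Remark 1.** Condition (C1) holds for squares, and for bounded Lipschitz domains with the cubes of Hytönen and Kairema (2012). Condition (C2) covers regular grids. For large $n$, it also holds almost surely for independent locations with a density bounded above and below. Condition (C4) follows from bounded fourth moments and a lower bound on sparse eigenvalues. Stationarity is not assumed.

Bounds of the form (C6), usually for the strong mixing coefficient, appear in Tran (1990) and Hallin et al. (2004). The size factor is natural, because absolute regularity of a stationary field without any restriction on the sets forces finite-range dependence (Bradley, 1989).

For a design satisfying (C1) and (C2), let $\mathcal M_n(x)$ be the set of models satisfying (C3)–(C6) with $\beta_{\min}\ge x$. Put
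$$\theta=\min\Big\{1,\frac\gamma{2q}\Big\},\qquad r_*=\min\Big\{\frac\theta2,\frac{1+\theta}5\Big\}=\begin{cases}\gamma/(4q),&\gamma\le4q/3,\\ 1/5+\gamma/(10q),&4q/3\le\gamma\le2q,\\ 2/5,&\gamma\ge2q.\end{cases}\tag{5}$$

**Theorem 1 (Consistent Selection).** *Suppose that (C1) and (C2) hold. In each of the following cases, for every $\varepsilon\in(0,r)$ there is $\zeta>0$ such that GWQvote satisfies*
$$\inf_{P\in\mathcal M_n(n^{-r+\varepsilon})}P\big\{(\hat{\mathcal A}_V,\hat{\mathcal A}_C,\hat{\mathcal A}_Z)=(\mathcal A_V,\mathcal A_C,\mathcal A_Z)\big\}\to1.$$

*(i) Either $\gamma\ge4$ or $q\ge3$; $r=r_*$; and $\log p\le n^\zeta$.*

*(ii) $\gamma\ge4$; $r=2/5$; and $p\le n^\zeta$.*

Taking $p=d$, independent observations and fixed coefficients gives the conclusion of Theorem 1 of Wang et al. (2018), with GWQvote in place of the GWQlasso. Part (i) allows dependence, exponentially many variables and shrinking signals at the same time. Since $q$ may always be increased, it gives a consistent method for every $\gamma>0$, including non-summable mixing rates. The next theorem shows that the exponents in Theorem 1 cannot be improved.

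**Theorem 2 (Optimality).** *Suppose that (C1) and (C2) hold, and that $M$ exceeds a constant depending only on $\tau,d,\gamma$. There is $c>0$ such that, for all large $n$, every estimator of $(\mathcal A_V,\mathcal A_C,\mathcal A_Z)$ is wrong with probability*

*(i) at least $1/2$ under some model in $\mathcal M_n(cn^{-r_*})$, if $p\ge n^\gamma$;*

*(ii) at least $1/4$ under some model in $\mathcal M_n(cn^{-2/5})$, if $p\ge2$.*

Part (ii) is Ingster's bound, included for comparison. Parts (i) of the two theorems give the threshold $n^{-r_*+o(1)}$ when $n^\gamma\le p\le\exp(n^{o(1)})$ and either $\gamma\ge4$ or $q\ge3$. In this range, the exponent for independent data is retained if and only if $\gamma\ge2q$. For example, when $\gamma=q=4$ the threshold is $n^{-2/5+o(1)}$ for fixed $p\ge2$, but $n^{-1/4+o(1)}$ for $p=n^4$.

The reason for the loss is that (C6) says nothing about sets of much more than $n^\theta$ sites. If a signal in a randomly chosen variable cannot be seen from any $n^\theta$ sites, it is an admissible form of noise.

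For the oracle property, fix any rule for fitting a semi-parametric GWQR model with given index sets. Let $\hat{\boldsymbol\beta}$ use the sets (4), and let $\hat{\boldsymbol\beta}_{\rm oracle}$ use the true sets. This oracle knows the structure but not the values of the constants. The two fits coincide whenever the selection is correct, which gives the following.

**Corollary 1 (Oracle Property).** *Under the conditions of Theorem 1, $P(\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}_{\rm oracle}\text{ on all of }\mathcal S)\to1$ uniformly over $\mathcal M_n(n^{-r+\varepsilon})$.*

## 4. Computational algorithm for GWQvote

**Algorithm 1.**

1. For every $h\in\mathcal H$ and $|J|\le2d$, minimize (2) in each window.
2. Compute $\mathcal T(J,j,0)$ for $j\in J$, and find a smallest adequate set $\hat{\mathcal A}$.
3. For $j\in\hat{\mathcal A}$, minimize $\mathcal T(\hat{\mathcal A},j,a)$ over $a$, and return (4).

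**Remark 2.** Step 1 consists of $O(p^{2d}n^{2/5})$ convex problems of dimension at most $6d$. Each $T_{h,B}$ is a monic quadratic in $a$, so Step 3 is a finite search.

**Remark 3.** When $r_*<2/5$ and $p\ge n^\gamma$, the dependence class cannot be adapted to. The alternatives in the proof of Theorem 2(i) have independent observations. Hence any method whose probability of false selection tends to zero uniformly over the class misses some signals of order $n^{-r_*}$ even on independent data.

## 5. Conclusions and discussions

We have found the minimax signal exponent for structure identification in sparse GWQR models under (C1)–(C6), when $n^\gamma\le p\le\exp(n^{o(1)})$ and either $\gamma\ge4$ or $q\ge3$. Factors of order $n^{o(1)}$ are not determined. Theorem 1 also gives upper bounds when $\gamma<4$ and $q<3$, and when $p$ is a power of $n$ below $n^\gamma$, but we do not claim that they are sharp there in general. Growing sparsity and a faster search over submodels are further open questions. The study is theoretical, and finite-sample performance has not been examined.

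## Appendix A. Proofs

### A.1. Preliminaries

Positive constants $c,C$ depend only on the fixed parameters, and $n$ is large. We write $x\lesssim y$ for $x\le C(\log n)^Cy$. Put $\kappa=\gamma/2$, and call $\sqrt n$ times a distance a *scaled distance*. We use the inequality
$$|\operatorname{Cov}(f(O_I),g(O_{I'}))|\le2\|f\|_\infty\|g\|_\infty\operatorname{mix}(I,I').$$

Let $h\ge n^{-1/4}$. By (C1) and (C2), every cell of $\mathcal P_h$ and each of its windows has between $cnh^2$ and $Cnh^2$ sites. A disc of radius $yh$, $y\ge1$, meets at most $Cy^2$ cells.

Suppose that an affine function has value $a_0$ at the centre of a window and gradient $a_1$. Its modulus is at least $c(|a_0|+h\|a_1\|)$ on a subdisc of radius $ch$, found by moving from the centre in the direction of increasing modulus. This has two consequences. First, the Gram matrix of $(1,(s_i-s_Q)^T/h)$ in each window is at least $cI$. Second, Taylor's formula shows that for $g=\beta_j-a$ and $s\in Q\in\mathcal P_h$,
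$$|g(s)|\ge Ch^2\quad\Longrightarrow\quad\nu\{s'\in Q:|g(s')|\ge c|g(s)|\}\ge ch^2.\tag{A.1}$$

**Lemma 1.** *Let $I$ be a set of $m$ sites, and let the variables $g_i=g_i(O_i)$ be centred and bounded by one. Then $E(\sum_Ig_i)^2\lesssim m^{2-\min(1,\kappa)}$. If $\kappa\ge2$, then $E(\sum_Ig_i)^4\lesssim m^2$.*

*Proof.* This is the usual largest-gap argument (see Doukhan, 1994). The number of sites of $I$ within scaled distance $y\ge1$ of a given site is $\lesssim\min(y^2,m)$. Summing over $y=1,2,4,\dots$ gives
$$\sum_{i,i'}|Eg_ig_{i'}|\lesssim m\sum_y\min(y^2,m)y^{-2\kappa}\lesssim m^{2-\min(1,\kappa)}.$$

Now let $\kappa\ge2$. For a quadruple of indices, let $y$ be the largest scaled distance between the two parts, over all splits into two non-empty parts. The quadruple has scaled diameter at most $3y$. The expectation of its product is bounded in modulus by $C(1+y)^{-4}$ plus the three products of absolute covariances given by its pairings. The latter terms sum to $\lesssim m^2$. The former sum to $\lesssim m\sum_y\min(y^2,m)^3y^{-4}\lesssim m^2$. ∎

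### A.2. A uniform bound on the number of rare events

**Lemma 2.** *Assume (C1), (C2) and (C6). Put $N=n^{\kappa/q}$ and fix $\eta\in(0,1)$. There is $\zeta_0>0$ with the following property.*

*Let $H\ge n^{-1/4}$ be dyadic, and let $\Omega$ be a finite set with $\log|\Omega|\le n^{\zeta_0}$. For each $B\in\mathcal P_H$, let $I_B$ be a list of at most $k$ sites of $B$. The lists may be random, provided they are independent of each other and of the data. For $\omega\in\Omega$, let the event $E_{B,\omega}$ be determined by $(I_B,O_{I_B})$. Suppose that*
$$P(E_{B,\omega})\le\phi\ \text{ for all }B,\omega,\qquad H^2\le\phi,\qquad k\le N\phi^{\max\{1,(1+\kappa)/q\}}.\tag{A.2}$$
*Then, with probability at least $1-n^{-c}$,*
$$\max_{\omega\in\Omega}\sum_B\nu(B)1(E_{B,\omega})\le n^\eta\phi.$$

*Proof.* We may assume that $\phi<n^{-\eta}$. Put
$$\alpha=\frac\eta8\min\Big\{1,\frac q{1+\kappa}\Big\},\qquad\zeta_0=\frac{\alpha^2}8,\qquad L=\lceil n^{2\zeta_0}\rceil,\qquad z=\frac{n^{\eta/2}\phi}{H^2}\ge n^{\eta/2}.$$
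Choose dyadic numbers $1=H_0>H_1>\dots>H_{l_*}=H$ with $(H_l/H_{l+1})^2\le n^\alpha$ and $l_*\le1+1/\alpha$. A cell of $\mathcal P_{H_l}$ has at most $Cn^\alpha$ children in $\mathcal P_{H_{l+1}}$. Each child is within distance $H_{l+1}$ of at most $C$ others. We can therefore colour the children with $C$ colours so that children of one colour are at least $H_{l+1}$ apart.

*Step 1: many events force a crowded cell.* Call $B\in\mathcal P_H$ *$\omega$-positive* if $E_{B,\omega}$ occurs. Call a cell *crowded* if, for some $\omega$, it has $L$ children of one colour that each contain at least $z$ $\omega$-positive blocks.

Suppose that no cell is crowded. Fix $\omega$, and let $a_l$ be the largest number of $\omega$-positive blocks in a cell of $\mathcal P_{H_l}$. Then $a_{l_*}\le1$ and
$$a_l\le CLa_{l+1}+Cn^\alpha z.$$
Hence $a_0\le CL^{l_*}n^\alpha z\le Cn^{3\alpha/2}z$. The positive blocks thus have mass at most $CH^2a_0\le n^\eta\phi$. It remains to bound the probability that some cell is crowded.

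*Step 2: thinning.* Mark each block with probability $(\log n)/z$, independently of the other blocks, the lists and the data. Call a child *$\omega$-flagged* if it contains a marked $\omega$-positive block.

Condition on the data and the lists. If a cell is crowded, its $L$ children in question are all $\omega$-flagged with probability at least $1-L/n\ge1/2$. So the probability of a crowded cell is at most twice the sum, over cells $Q$ and colours, of
$$P(\text{for some }\omega,\text{ at least }L\text{ children of }Q\text{ of that colour are }\omega\text{-flagged}).\tag{A.3}$$
Only cells with at least $z$ blocks need to be included. For such a cell $Q\in\mathcal P_{H_l}$, the number $\mu=H_l^2$ satisfies $1\ge\mu\ge czH^2\ge\phi$.

*Step 3: decoupling.* Since $\mu/(zH^2)\ge c$, Chernoff's inequality shows that, with probability at least $1-n^{-2}$, the number of marked blocks in $Q$ is at most
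$$C\frac{\mu\log n}{zH^2}=Cn^{-\eta/2}\frac\mu\phi\log n.$$
Condition on such marks and on the lists. In the children of the given colour, the listed sites of marked blocks form at most $Cn^\alpha$ groups. Their mutual scaled distances are at least $(n^{1-\alpha}\mu)^{1/2}$.

Apply (C6) to split off one group at a time, as in Yu (1994). The total variation distance between the joint law of the groups and the product of their laws is
$$\lesssim n^\alpha\Big(\frac{k\mu}{n^{\eta/2}\phi}\Big)^q(n^{1-\alpha}\mu)^{-\kappa}=\mu\,n^{\alpha(1+\kappa)-\eta q/2}\Big[\Big(\frac k{N\phi}\Big)^q\mu^{q-\kappa-1}\Big].$$
If $q\ge1+\kappa$, the bracket is at most one because $k\le N\phi$. Otherwise (A.2) bounds it by $(\phi/\mu)^{1+\kappa-q}\le1$. The distance is therefore $\lesssim\mu n^{-3\eta q/8}$.

Replace the joint law by the product law, and average over the marks and lists. Different children are now independent, and each keeps its original marginal law. For fixed $\omega$, a child is flagged with probability at most
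$$CH^{-2}\phi(\log n)/z=Cn^{-\eta/2}\log n.$$
The event in (A.3) then has probability at most $|\Omega|(Cn^{\alpha-\eta/2}\log n)^L\le|\Omega|e^{-L}\le n^{-2}$.

Thus (A.3) is $\lesssim n^{-2}+\mu n^{-3\eta q/8}$. There are at most $C/\mu\le C\sqrt n$ cells in $\mathcal P_{H_l}$, and boundedly many colours and values of $l$. Summation completes the proof. ∎

### A.3. The error in one block

From now on, we work in either case of Theorem 1. Let
$$\Omega=\{(J,j):J\supset\mathcal A,\ |J|\le2d,\ j\in J\},\qquad\phi_h=\delta^2/h^4\in[\delta^{2/3},1].$$
Fix $(J,j)\in\Omega$ and a block $B$ of level $h$. Put $m=nh^2$ and $\mathcal E_l=\hat\beta^{(l)}_{j,J,h}-\beta_j$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{1,\beta_j\}$ for $\langle\cdot,\cdot\rangle_B$, and set
$$\Delta_B=|\langle\mathcal E_1,\mathcal E_2\rangle_B|+\|\Pi(\mathcal E_1+\mathcal E_2)\|_B^2.$$
Expanding the inner product gives, simultaneously for all $a\in\mathbb R$,
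$$\big|T_{h,B}(J,j,a)-\|\beta_j-a\|_B^2\big|\le\tfrac12\|\beta_j-a\|_B^2+\Delta_B.\tag{A.4}$$
Call $B$ *bad* for $(J,j)$ if $\Delta_B>t_h$.

**Lemma 3.** *(a) Let $H(h)=h$. There are a constant $c_0>0$ and at most $C$ averages, each taken over a window of $B$ of centred variables $g_i(O_i)$ bounded by $C$, with the following properties. If $B$ is bad, one of the averages exceeds $c_0h^2$ in modulus. Each exceeds $c_0h^2/4$ in modulus with probability $\lesssim\phi_h$.*

*(b) Let $H(h)>h$. Then $P(B\text{ is bad})\lesssim\phi_h$.*

*Proof.* Consider a window of a cell $Q$. Let $\mathcal L=E\hat{\mathcal L}$, and let $b^\circ$ represent the first-order Taylor polynomials of the coefficients in $J$ at $s_Q$. Since $J\supset\mathcal A$,
$$|Y_i-\mathbf Z_i^Tb^\circ-e_i|\le Ch^2\|\mathbf X_{iJ}\|.$$
Every fixed power of $\|\mathbf X_{iJ}\|$ is bounded after multiplication by $w_i$. By (C5) and the symmetry of $K$, convolution with $K_h$ changes the conditional distribution function of $e_i$ by $O(h^2)$ and its density by $O(h)$.

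It follows that $\|\nabla\mathcal L(b^\circ)\|\le Ch^2$, and that $\nabla^2\mathcal L$ is bounded and Lipschitz with constant $C$. By (C4), (C5) and the Gram bound in Section A.1, $\nabla^2\mathcal L\succeq cI$ on a ball of fixed radius about $b^\circ$. Hence $\mathcal L$ has a unique minimizer $b^*$, and
$$\|b^*-b^\circ\|\le Ch^2.\tag{A.5}$$

*(a)* We use a finite version of the convexity argument of Pollard (1991). Put
$$\hat F(v)=h^{-4}\{\hat{\mathcal L}(b^*+h^2v)-\hat{\mathcal L}(b^*)\},\qquad F=E\hat F.$$
On the unit sphere, $F\ge c$ and $\|\nabla F\|\le C$. Take a finite $c_0$-net of the sphere. The required averages are $h^2(\hat F-F)(v)$ and the coordinates of $h^2\nabla(\hat F-F)(v)$, for $v$ in the net and for both windows. Their summands are bounded because the loss is Lipschitz.

Suppose that all these averages are at most $c_0h^2$ in modulus. For a unit vector $v'$ with nearest net point $v$, convexity gives
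$$\hat F(v')\ge\hat F(v)-c_0\|\nabla\hat F(v)\|\ge c-Cc_0>0=\hat F(0),$$
provided $c_0$ is small. Thus $\|\hat b-b^*\|\le h^2$ in both windows. By (A.5), $\Delta_B\le Ch^4<t_h$.

It remains to bound the tail probabilities by Lemma 1. If $\kappa\ge2$, they are $\lesssim m^{-2}h^{-8}=\phi_h(n\delta h^4)^{-2}\le\phi_h$. If $\kappa<2$, then $q\ge3$ and $r\le\kappa/6$, so $(1-r)\min(1,\kappa)\ge2r$. Since $m\ge n^{1-r}$, the probabilities are $\lesssim m^{-\min(1,\kappa)}h^{-4}\le\phi_h$.

*(b)* Here $n\delta^3\le n\delta h^4<1$, so $r>1/3$ and therefore $\kappa\ge2$. The number $R$ of cells in $B$ is of exact order $(n\delta h^4)^{-2}=(\phi_hm^2h^8)^{-1}$. Since $h^2\ge\delta\ge n^{-2/5}$,
$$mh^3\ge1,\qquad\phi_h^2m^3h^9=n^3\delta^4h^7\ge1,\qquad\frac R{mh}\le C\phi_h.\tag{A.6}$$

*Linearization.* In each window, put
$$\xi=-\nabla\hat{\mathcal L}(b^*),\qquad G=\sup_{\|b-b^*\|\le h}\|\nabla^2\hat{\mathcal L}(b)-\nabla^2\mathcal L(b)\|.$$
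The vector $\xi$ is centred, and Lemma 1 gives $E\|\xi\|^4\lesssim m^{-2}$.

To bound $G$, write $b=b^*+hv$. Any fixed derivative in $v$ of a summand of $\nabla^2\hat{\mathcal L}(b)$ is bounded by $C/h$. It vanishes unless $e_i$ lies in an interval of length $2h$ determined by $\mathbf X_i$. By (C5) and (C6), its variance is at most $C/h$, and the covariance of two distinct summands at scaled distance $y$ is at most $C\min\{1,h^{-2}(1+y)^{-4}\}$ in modulus. For a fixed site, these covariances sum to $\lesssim1/h$.

On the unit ball of $\mathbb R^{3|J|}$, the Sobolev inequality bounds the squared supremum of a function by a constant times the sum of the squared $L_2$ norms of its derivatives of order at most $3|J|$. Hence $EG^2\lesssim(mh)^{-1}$.

Let $\mathcal G$ be the event that $G\le c_1$ and $\|\xi\|\le c_1h$ in every window of the $R$ cells, where $c_1$ is a small constant. By (A.6),
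$$P(\mathcal G^c)\lesssim R\{(mh)^{-1}+m^{-2}h^{-4}\}\lesssim\phi_h.$$
On $\mathcal G$, we have $\nabla^2\hat{\mathcal L}\succeq cI$ on the ball $\|b-b^*\|\le h$. Convexity puts $\hat b$ inside this ball, with $\|\hat b-b^*\|\le C\|\xi\|$. Expanding $\nabla\hat{\mathcal L}(\hat b)=0$ gives
$$\|\hat b-b^*-\nabla^2\mathcal L(b^*)^{-1}\xi\|\le C(G+\|\xi\|)\|\xi\|.\tag{A.7}$$

Accordingly, write $\mathcal E_l=D_l+U_l+V_l$. Here $D_l$ is deterministic with $|D_l|\le Ch^2$ by (A.5), $U_l$ comes from the term $\nabla^2\mathcal L(b^*)^{-1}\xi$, and $V_l$ is the remainder. Let $G_Q$ and $\bar\xi_Q$ be the larger values of $G$ and $\|\xi\|$ over the two windows of $Q$. Put
$$\Xi=R^{-1}\sum_{Q\subset B}(G_Q+\bar\xi_Q)\bar\xi_Q^2.$$
On $\mathcal G$, (A.7) bounds $\|V_l\|_B^2$ and $|\langle U_l,V_{l'}\rangle_B|$ by $C\Xi$. With $\Pi'$ the projection onto $\operatorname{span}\{1,\beta_j,D_1,D_2\}$, we obtain on $\mathcal G$
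$$\Delta_B\le C\big\{h^4+\Xi+|\langle U_1,U_2\rangle_B|+\|\Pi'U_1\|_B^2+\|\Pi'U_2\|_B^2\big\}.\tag{A.8}$$

*The remainder.* The Cauchy–Schwarz inequality and (A.6) give $E\Xi\lesssim(mh)^{-1/2}m^{-1}\le\phi_hh^4$.

*The quadratic term.* We have $\langle U_1,U_2\rangle_B=R^{-1}\sum_QS_Q$, where $S_Q=\xi_{Q,1}^TA_Q\xi_{Q,2}$ and the matrices $A_Q$ are deterministic and bounded. The two windows are at scaled distance at least $c\sqrt m$, so $|ES_Q|\le Cm^{-2}$. Also $ES_Q^2\lesssim m^{-2}$.

Each $S_Q$ is an average of bounded functions of two sites. Applying (C6) to pairs of sites gives $|\operatorname{Cov}(S_Q,S_{Q'})|\le Cm^{-2}y^{-4}$ for cells at distance $yh$, $y\ge1$. Since $R\le Cm$, summation yields
$$E\langle U_1,U_2\rangle_B^2\lesssim(Rm^2)^{-1}+m^{-4}\lesssim\phi_hh^8.$$

*The projections.* For deterministic $g$ with $\|g\|_B=1$, we have $\langle g,U_l\rangle_B=\sum_Qa_Q^T\xi_{Q,l}$ with $\sum_Q\|a_Q\|^2\le C/R$. Split the sum according to whether $\|a_Q\|\le R^{-3/4}$.

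By Lemma 1, the part with small weights has fourth moment $\lesssim(R^{-3/4}/m)^4(Rm)^2=(Rm^2)^{-1}$. In the other part, $\sum\|a_Q\|\le CR^{-1/4}$, and Minkowski's inequality gives the same bound. The range of $\Pi'$ has dimension at most four, so $E\|\Pi'U_l\|_B^4\lesssim\phi_hh^8$.

By Markov's inequality, each random term in (A.8) exceeds $h^4$ with probability $\lesssim\phi_h$. Since $t_h=h^4\log n$, part (b) follows. ∎

### A.4. Proof of Theorem 1

We first show that a signal occupies enough blocks at some level. For $g=\beta_j-a$, let $F_h$ be the union of the blocks $B$ of level $h$ with $\|g\|_B^2>4t_h$. Put $\Lambda(g)=\max_{h\in\mathcal H}t_h\nu(F_h)$.

**Lemma 4.** *If $\|g\|_{\mathcal S}\ge n^\varepsilon\delta$, then $\Lambda(g)\ge cn^{\varepsilon/2}\delta^2$.*

*Proof.* Let $h_0$ and $h_1$ be the smallest and largest members of $\mathcal H$. Let $h_*$ be the smallest member with $H(h)=h$. It exists because $n\delta^{7/3}\to\infty$. For $h\ge h_*$ the blocks are cells, so (A.1) gives a constant $C_1$ such that
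$$g(s)^2>C_1t_h\quad\Longrightarrow\quad s\in F_h\qquad(h\ge h_*).\tag{A.9}$$

Suppose first that $g(s)^2>n^\varepsilon t_{h_1}$ at some site. Apply (A.1) at the largest dyadic scale not exceeding $n^{\varepsilon/4}h_1$, which is below one because $\varepsilon<r$. This gives a set of mass at least $cn^{\varepsilon/2}h_1^2$ on which $g^2>C_1t_{h_1}$. By (A.9), $\Lambda(g)\ge cn^{\varepsilon/2}h_1^6\ge cn^{\varepsilon/2}\delta^2$.

Now suppose that $g^2\le n^\varepsilon t_{h_1}$ at all sites. The function $H(h)$ is non-increasing for $h\le h_*$. For such $h$, the set $(\bigcap_{h'<h}F_{h'})\setminus F_h$ is therefore a union of blocks of level $h$, each with $\|g\|_B^2\le4t_h$. Its contribution to $\|g\|_{\mathcal S}^2$ is at most $4t_{h_0}$ if $h=h_0$. For $h>h_0$, it is at most $4t_h\nu(F_{h/2})\le64\Lambda(g)$.

Every remaining site lies in $F_{h_*}$. Assign to it the largest level $h\ge h_*$ with $g^2>C_1t_h$, or $h_*$ if there is none. The site then belongs to $F_h$ and satisfies $g^2\le\max(16C_1,n^\varepsilon)t_h$. Summing over the $O(\log n)$ levels gives
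$$n^{2\varepsilon}\delta^2\le\|g\|_{\mathcal S}^2\le C\delta^2\log n+Cn^\varepsilon(\log n)\Lambda(g),$$
which implies the claim. ∎

Put $\eta=\varepsilon/8$. We claim that, with probability tending to one uniformly over the model class,
$$\sum_{B\in\mathcal P_{H(h)}}\nu(B)1\{B\text{ is bad for }\omega\}\le n^{2\eta}\phi_h\qquad\text{for all }h\in\mathcal H,\ \omega\in\Omega.\tag{A.10}$$

In case (ii), Lemma 3 and Markov's inequality bound the failure probability by $\lesssim p^{2d}n^{-2\eta}$. Thus $\zeta=\eta/(2d)$ suffices.

In case (i), we apply Lemma 2 with $H=H(h)$ and $\phi=n^\eta\phi_h$, and take $\zeta=\min(\zeta_0,\eta)/4$. Then $\log|\Omega|\le Cn^\zeta\le n^{\zeta_0}$.

*The mixing parameters.* If $\theta\le2/3$, then $q\ge1+\kappa$. Indeed, either $\kappa\ge2$ and $q\ge3\kappa/2$, or $\kappa<2$ and $q\ge3$. The exponent in (A.2) is then one, and $N=n^\theta=\delta^{-2}$.

If $\theta>2/3$, then $\kappa\ge2$. Increase $q$ to $\kappa$ if it is smaller, and use $\min(1,x)\le x^{2/\kappa}$. This shows that (C6) also holds with $(\kappa,q)$ replaced by $(2,2/\theta)$, and we apply Lemma 2 with these values. The exponent in (A.2) is then $3\theta/2\le3/2$, and $N=n^\theta=(n\delta^5)^{-1}$.

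*Levels with $H(h)>h$.* These occur only if $\theta>2/3$. Let $I_B$ list all sites of $B$, and let $E_{B,\omega}$ be the event that $B$ is bad for $\omega$. Then
$$k\le CnH^2\le\frac C{n\delta^2h^6}=CN\phi_h^{3/2}.$$
Since $N\le n$, this also gives $H^2\le C\phi_h$. Together with Lemma 3(b), these bounds imply (A.2).

*Levels with $H(h)=h$.* Form $I_B$ by drawing $\lceil n^{\eta/2}h^{-4}\rceil$ sites uniformly with replacement from each window. This sampling is used only in the proof. Let $E_{B,\omega}$ be the event that one of the averages in Lemma 3(a), recomputed on the sampled sites, exceeds $c_0h^2/2$ in modulus.

Apply Hoeffding's inequality conditionally on the data. Outside an event of probability at most $Cn|\Omega|\exp(-cn^{\eta/2})$, every sampled average is within $c_0h^2/4$ of its window average. In that case $E_{B,\omega}$ occurs whenever $B$ is bad for $\omega$. By Lemma 3(a), it also follows that $P(E_{B,\omega})\lesssim\phi_h$. Moreover, $H^2\le\phi_h$ because $h^6\le\delta^2$.

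It remains to check the last inequality in (A.2). If $\theta\le2/3$, then $h^{-4}=N\phi_h$. If $\theta>2/3$, then $\phi_h\ge\delta^{2/3}$ gives
$$h^4N\phi_h^{3\theta/2}=n^\theta\delta^2\phi_h^{3\theta/2-1}\ge n^\theta\delta^{\theta+4/3}=n^{(3\theta-2)(2-\theta)/15}\ge1.$$
In both cases, the factor $n^\eta$ in $\phi$ absorbs the factor $Cn^{\eta/2}$ in $k$. Lemma 2 and a union bound over the $O(\log n)$ levels now prove (A.10).

*Conclusion.* Assume (A.10), and let $(J,j)\in\Omega$. At every level, $t_h$ times the mass of the bad blocks is at most $n^{\varepsilon/4}\delta^2\log n$.

If $\beta_j\equiv a$, then by (A.4) only bad blocks vote against $(J,j,a)$, so it is accepted. If $\|\beta_j-a\|_{\mathcal S}\ge n^\varepsilon\delta$, then by (A.4) every block in $F_h$ that is not bad votes against it. Lemma 4 gives
$$\mathcal T(J,j,a)\ge(cn^{\varepsilon/2}-n^{\varepsilon/4}\log n)\delta^2>n^{\varepsilon/3}\delta^2,$$
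so it is rejected.

In particular, $\mathcal A$ is adequate. If $|A|\le d$ and $j\in\mathcal A\setminus A$, then $(A\cup\mathcal A,j,0)$ is rejected, so $A$ is not adequate. Hence $\hat{\mathcal A}=\mathcal A$. For $j\in\mathcal A_C$, the true constant is accepted. For $j\in\mathcal A_V$, every constant is rejected. The sets (4) are therefore correct. ∎

### A.5. Proof of Theorem 2

We use random-sign bumps (Ingster, 1993) in a randomly chosen variable (Ingster and Lepski, 2003). The additional point is that the resulting mixture is itself a model in the class, with all coefficients zero.

*The alternatives.* Choose a bounded Lipschitz density $f_0$ with $\tau$th quantile zero that equals a constant $f_*>0$ on $[-2,2]$. Choose an odd Lipschitz function $\psi$ supported on $1\le|y|\le2$, with $0\le\psi\le f_*$ on $[1,2]$ and $a_*=\int_1^2\psi>0$.

For $|a|\le1$, the function $f_0+a\psi$ is a density. Its distribution function on $[-1,1]$ is $\tau+f_*y-aa_*$. Thus its $\tau$th quantile is $aa_*/f_*$, and the density at that point is $f_*$.

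Put $\delta=n^{-r_*}$, and take a dyadic $h$ with $\delta\le h^2<4\delta$. For $Q\in\mathcal P_h$, let $\varphi_Q$ be a smooth function with values in $[0,1]$ and support in $W_{Q,1}$. Choose it equal to one on the concentric disc of half the radius, with second derivatives bounded by $Ch^{-2}$. Let $x=c_1\delta$, where $c_1$ is a small constant. For signs $\sigma=(\sigma_Q)$, put $g_\sigma=x\sum_Q\sigma_Q\varphi_Q$.

Let $X_{i1}=1$, and let all other $X_{ij}$ be independent uniform signs. Under $P_{j,\sigma}$, $2\le j\le p$, the observations are independent, and $Y_i$ has conditional density
$$f_0+X_{ij}g_\sigma(s_i)\psi.$$
The only non-zero coefficient is $\beta_j=(a_*/f_*)g_\sigma$, whose second derivatives are at most $Cc_1$. In each cell, $|g_\sigma|=x$ on a fixed proportion of the sites and $g_\sigma=0$ on another fixed proportion. Hence $\beta_{\min}\ge c\delta$, and $P_{j,\sigma}\in\mathcal M_n(c\delta)$ for $M$ large enough.

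*The null model.* Let $\bar P$ be the uniform mixture of the laws $P_{j,\sigma}$. Under $\bar P$, the conditional density of $Y_i$ given $\mathbf X_i$ is $f_0$. All coefficients are therefore zero, and (C3)–(C5) hold. We now verify (C6).

Let $P_0$ be the law of independent observations with the same one-site marginals. Consider a set $I$ of $k$ sites, of which $k_Q\le Cn\delta$ lie in $Q$. Under $P_0$, the likelihood ratios of $P_{j,\sigma}$ and $P_{j',\sigma'}$ on $I$ have inner product one if $j\ne j'$. If $j=j'$, their inner product is
$$\prod_{i\in I}\Big\{1+g_\sigma(s_i)g_{\sigma'}(s_i)\int\frac{\psi^2}{f_0}\Big\},\qquad\text{where }\int\frac{\psi^2}{f_0}\le1.$$
Average over the indices and signs, and use $1+y\le e^y$ and $\log\cosh y\le\min(|y|,y^2)$. This gives
$$\chi^2(\bar P|_I,P_0|_I)\le\frac{\prod_Q\cosh(k_Qx^2)-1}{p-1}\le\frac{\exp\{\min(kx^2,\,Ckn\delta x^4)\}-1}{p-1}.\tag{A.11}$$
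By (5), $\min(n^\theta\delta^2,n^{1+\theta}\delta^5)=1$. For small $c_1$ and all $k\le n^\theta$, the right side of (A.11) is therefore at most $1/(p-1)$. The total variation distance between $\bar P|_I$ and $P_0|_I$ is then at most $\frac12(p-1)^{-1/2}$.

Let $I,I'$ be disjoint with $|I|+|I'|\le n^\theta$. Applying this bound to $I$, $I'$ and $I\cup I'$ gives, under $\bar P$,
$$\operatorname{mix}(I,I')\le3p^{-1/2}\le3n^{-\gamma/2}.$$
Since $1+\sqrt n\operatorname{dist}(I,I')\le2\sqrt n$, (C6) holds for these sets when $M\ge3\cdot2^\gamma$.

If $|I|+|I'|>n^\theta$, then $\theta<1$ and $(|I|+|I'|)^q>n^{\gamma/2}$. The right side of (C6) then exceeds one. Thus $\bar P\in\mathcal M_n(c\delta)$.

*Conclusion.* Let $\mathcal N$ be the event that the estimator declares all coefficients zero. If $\bar P(\mathcal N)\le1/2$, the estimator is wrong with probability at least $1/2$ under $\bar P$. Otherwise $P_{j,\sigma}(\mathcal N)>1/2$ for some $(j,\sigma)$. This proves (i).

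For (ii), use the same alternatives with $\delta=n^{-2/5}$, and take $P_0$ as the null model. With $k=n$ and small $c_1$, (A.11) shows that $\bar P$ and $P_0$ are at total variation distance at most $1/2$. Hence $P_0(\mathcal N^c)+\bar P(\mathcal N)\ge1/2$, and one of the two terms is at least $1/4$. ∎
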